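# Optimal Locally Computable Rankings for Simulating Online Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LOCO algorithm of London, Chen, Vardi and Wierman solves a sparse convex program by ranking its $m$ variables at random. Each variable then simulates an online algorithm on its *query set*, the variables it can reach along decreasing ranks. We ask which ranking makes the largest query set smallest. Suppose each constraint has at most $\alpha\ge2$ variables and each variable is in at most $\beta\ge2$ constraints. For rankings computable with $o(\log m)$ probes per variable, randomized or not, the worst-case optimum is exactly $q_{\beta(\alpha-1)}$, where $q_t=1+q_{t-1}+\dots+q_{t-\beta}$ and $q_t=0$ for $t<0$. A simple deterministic rule attains it. For graphs of maximum degree $d\ge2$ the optimum is exactly $2^d$, whereas the known guarantees were $2^{O(d)}\log m$ and $d^{O(d)}$. We also show that some matrices of sparsity $\sigma$ force a query set of size $2^{\Omega(\sigma^2)}$ under every ranking, local or not.**

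## I. Introduction

This paper determines how small the query sets in the reduction from online to local algorithms can be made.

London, Chen, Vardi and Wierman [1] brought this reduction to distributed optimization. Their algorithm, LOCO, treats random ranks as arrival times. To compute one variable, it gathers the earlier variables that could have influenced it and replays an online algorithm on them. For a matrix with $m$ variables, $n$ constraints and sparsity $\sigma$, this takes $2^{O(\sigma^2)}\log(n+m)$ messages with high probability.

The approximation guarantee of LOCO holds for every arrival order, so the ranking is a free design choice. It is natural to ask for the best one. There is a restriction: a ranking that needs global coordination would defeat the purpose of the method, so the ranks should themselves be computed locally.

Under this restriction the question has an exact answer. An optimal rule is to *rank next the variables with the fewest ranked neighbors*, where a neighbor counts once for each shared constraint. Its query sets obey a Fibonacci-type recurrence. Beating this recurrence by even one element would solve sinkless orientation, a problem known to have no sufficiently local algorithm.

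### A. Summary of Contributions

Let $\alpha,\beta\ge2$ bound the number of variables per constraint and of constraints per variable. Put $d=\beta(\alpha-1)$ and

$$q_t=0\ \ (t<0),\qquad q_t=1+q_{t-1}+\dots+q_{t-\beta}\ \ (t\ge0),\qquad Q=q_d. \tag{1}$$

1) We give a deterministic algorithm, FEWEST, whose query sets all have size at most $Q\le 2^d$. It runs in $O(d^2+\log^*m)$ distributed rounds. Once its ranks are stored, LOCO answers every query with $O(dQ)$ messages, independently of $m$ and $n$.
2) No algorithm that uses $o(\log m)$ probes per rank, for fixed $\alpha$ and $\beta$, makes all query sets smaller than $Q$ with high probability. This holds even on forests.
3) Suppose two variables share at most one constraint and $\beta$ is fixed. We find the exponential growth rate in $\alpha$ for the best centralized ranking, the best local ranking and the random ranking. The three rates are distinct. In particular, the *largest* query set of FEWEST is exponentially smaller than the worst-case *expected* query set under random ranks.
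4) For general matrices of sparsity $\sigma$, a query set of size $3^{(1-o(1))\sigma^2/3}$ can be unavoidable under every ranking.

### B. Related literature

Local computation algorithms (LCAs) were introduced in [2]. Simulation along random ranks goes back to Nguyen and Onak [3] and was developed as a general reduction in [4]. Reingold and Vardi [5] bounded all query sets by $2^{O(d)}\log m$ with high probability in graphs of degree $d$.

The closest work is that of Even, Medina and Ron [6]. They call the size of the largest query set the *reachability* of an orientation, and they bound it independently of $m$ by using colors as ranks. Their $O(d^2)$-coloring gives $d^{O(d^2)}$, and a $(d+1)$-coloring gives $d^{O(d)}$. They also show that order $\log^*m$ rounds are needed for any bound independent of $m$. We replace both $2^{O(d)}\log m$ and $d^{O(d)}$ by $2^d$ and show that this value is optimal. Enright, Meeks and Skerman [7] study a centralized relative of the case $\beta=2$, in which edges are ordered to minimize temporal reachability.

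Our lower bounds concern query sets, and hence the general simulation method. Particular online algorithms can be evaluated without exploring the whole query set [8], and packing programs have direct local algorithms [9].

Several of our ideas have precedents. Our rule reverses the choice made in maximum cardinality search [10]. Sinkless orientation was introduced in [11], and we use the probe lower bound of Brandt, Grunau and Rozhoň [12]. Our reduction is modeled on the one for edge coloring in [13], which divides the colors between the two sides of a bipartite graph. We divide the possible *sizes of query sets* among $\beta$ types of constraints. Powers of two arise similarly in first-fit coloring of trees [14], and Fibonacci numbers arise in lower bounds for gossiping [15].

## II. Rankings and Query Sets

### A. Model

As in network utility maximization, we call variables *sources* and constraints *links*. Only the zero pattern of the constraint matrix matters. An *$(\alpha,\beta)$-instance* has sources $1,\dots,m$. Source $i$ uses a set $L_i$ of at most $\beta$ links, and link $j$ is used by $\alpha_j\le\alpha$ sources. The *sparsity* is at most $\sigma$ if we can take $\alpha=\beta=\sigma$.

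The *incidence graph* $G$ joins each source to its links. The *dependency graph* $H$ joins two sources if they share a link. The degree of $i$ in $H$ is at most

$$d_i=\sum_{j\in L_i}(\alpha_j-1)\le d .$$

A *ranking* assigns a number $r(i)$ to each source, with ties broken by ID. The *query set* $S(i)$ consists of $i$ and all sources reachable from $i$ by a path in $H$ along which ranks decrease. We write $s(i)=|S(i)|$.

For $j\in L_i$, the *predecessor* $p_j(i)$ is the highest ranked source on $j$ among those below $i$. If there is none, we set $S(p_j(i))=\emptyset$ and $s(p_j(i))=0$.

**Lemma 1.** *For every ranking and every source $i$,*

$$s(i)\le 1+\sum_{j\in L_i}s(p_j(i)).$$

*Equality holds if no cycle of $G$ has all its sources in $S(i)$.*

*Proof.* A source below $i$ on link $j$ is either $p_j(i)$ or a lower neighbor of $p_j(i)$. Hence $S(i)\setminus\{i\}$ is the union of the sets $S(p_j(i))$.

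Suppose the sets for two different links $j,j'$ meet. The two decreasing paths to a common source give a walk in $G$ from $j$ to $j'$ whose sources lie in $S(i)\setminus\{i\}$. This walk contains a path from $j$ to $j'$, and adding $i$ closes a cycle. □

### B. Performance metrics

A *ranking LCA* is given a source and returns its rank. It reads $G$ through *probes*, each of which returns one entry of the adjacency list of any chosen vertex. It knows the size parameters, and it may use a random string shared by all queries. We call it *local* if, for fixed $\alpha$ and $\beta$, it makes $o(\log m)$ probes per query. For example, every distributed protocol with $o(\log\log m)$ rounds gives a local LCA, by collecting a ball around the source [16].

We measure a ranking by $\max_i s(i)$. As in [1], *with high probability* means with failure probability at most $m^{-\gamma}$ for an arbitrarily large constant $\gamma$. Distributed messages pass between neighbors in $H$.

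The benchmark is the sequence (1). By induction it is nondecreasing, it satisfies $q_t\le2^t$, and it satisfies $q_t=2^t$ for $0\le t\le\beta$. The shifted sequence $q_t+1/(\beta-1)$ is positive, and each of its terms with $t\ge 0$ is the sum of the previous $\beta$ terms. So for fixed $\beta$ we have $q_t=\Theta(\varphi_\beta^{\,t})$, where $\varphi_\beta\in(1,2)$ solves

$$x^\beta=x^{\beta-1}+\dots+x+1 .$$

For $\beta=2$ we get $Q=F_{2\alpha+1}-1$, where $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers.

## III. An Optimal Local Ranking

### A. An overview of FEWEST

FEWEST works in phases $t=0,\dots,d$, and the rank of a source is the phase in which it is chosen. Each source keeps a counter of its ranked neighbors. At the start of phase $t$ the counter of $i$ is

$$c_t(i)=\bigl|\{(j,i'):\ i'\ne i,\ j\in L_i\cap L_{i'},\ i'\text{ was ranked before phase }t\}\bigr| .$$

We will see that no unranked source has a counter below $t$. Phase $t$ chooses among the sources whose counter is exactly $t$.

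**Algorithm 1: FEWEST**

```
Step 1) Compute a proper coloring of H with d+1 colors.
Step 2) for t = 0, ..., d do
            U_t <- the unranked sources i with c_t(i) = t
            for each color k in turn do
                every i in U_t of color k that has no neighbor
                of rank t sets r(i) <- t and tells its neighbors
```

The sources of rank $t$ form a maximal independent set of $H[U_t]$. The coloring serves only to schedule this choice.

### B. Analysis of FEWEST

Our main results are the following matching bounds.

**Theorem 2.** *Let $\alpha,\beta\ge2$. On every $(\alpha,\beta)$-instance, FEWEST ranks every source, and*

$$s(i)\le q_{r(i)}\le\min\{Q,\,2^{d_i}\}\qquad\text{for all } i .$$

*It has a deterministic distributed implementation with $O(d^2+\log^*m)$ rounds and $O(d\log^*m)$ messages per source. It also has a deterministic LCA implementation with $d^{O(d^2)}\log^*m$ probes per query, so it is local.*

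**Theorem 3.** *Let $\alpha,\beta\ge2$. No local ranking LCA, deterministic or randomized, achieves $\max_i s(i)<Q$ with high probability on all $(\alpha,\beta)$-instances. This remains true if $G$ is promised to be a forest.*

In particular, we obtain the following for graphs.

**Corollary 4.** *On graphs of maximum degree $d\ge2$, the smallest bound on all query sets that a local ranking LCA can guarantee with high probability is $2^d$. The same is true on forests of maximum degree $d$.*

*Proof.* A graph of maximum degree $d$ is the dependency graph of a $(2,d)$-instance with one link per edge, and there $Q=2^d$. Conversely, if the incidence graph of a $(2,d)$-instance is a forest, then its dependency graph is a forest of maximum degree at most $d$. Apply Theorems 2 and 3. □

The upper bound rests on an invariant of the counters.

**Claim 5.** *Every source $i$ receives a rank $r(i)\le d_i$, and adjacent sources receive different ranks. Moreover, $c_t(i)\ge t$ for $0\le t\le r(i)$, with equality at $t=r(i)$.*

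*Proof.* We show by induction that a source $i$ still unranked after phase $t$ has $c_{t+1}(i)\ge t+1$. We have $c_t(i)\ge t$, trivially for $t=0$ and by induction otherwise. If $c_t(i)>t$, we are done. If $c_t(i)=t$, then $i\in U_t$. By maximality, a neighbor of $i$ receives rank $t$, so the counter increases.

A counter never exceeds $d_i$, so $i$ is ranked by phase $d_i$. The remaining assertions follow from the definition of a phase. □

*Proof of Theorem 2.* We prove $s(i)\le q_{r(i)}$ by induction on $r(i)$. For each link of $i$ that has a predecessor, record the rank of that predecessor. Sort the recorded ranks as $\rho_1\ge\dots\ge\rho_b$, where $b\le\beta$.

Fix $k\le b$. The first $k$ of these links give $k$ distinct pairs $(j,p_j(i))$ whose source has rank in $[\rho_k,r(i))$. By Claim 5,

$$k\ \le\ c_{r(i)}(i)-c_{\rho_k}(i)\ \le\ r(i)-\rho_k .$$

Thus $\rho_k\le r(i)-k$. Lemma 1, the induction hypothesis and the monotonicity of $q$ now give

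$$s(i)\le1+\sum_{k=1}^{b}q_{\rho_k}\le1+\sum_{k=1}^{\beta}q_{r(i)-k}=q_{r(i)} .$$

Since $r(i)\le d_i\le d$, the stated bounds follow.

For the implementation, Linial's algorithm [17] gives an $O(d^2)$-coloring of $H$ in $O(\log^*m)$ rounds. Go through its color classes in turn, and let each source take the least color in $\{0,\dots,d\}$ not yet taken by a neighbor. This completes Step 1. Step 2 takes $O(d^2)$ rounds. After Linial's algorithm, each source sends just two announcements to each neighbor: its new color and its rank.

The rank of $i$ is determined by the instance and the initial colors within distance $O(d^2)$ of $i$. The deterministic LCA of [6] supplies an $O(d^2)$-coloring with $\operatorname{poly}(d)\log^*m$ probes per vertex. Calling it on this ball gives the probe bound. □

We turn to the lower bound. An instance is *typed* if each link has a type in $\mathbb Z_\beta$. A source is *full* if it uses exactly one link of each type. The core lemma says that small query sets let the full sources choose links without any link being chosen $\alpha$ times.

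**Lemma 6.** *Consider a typed $(\alpha,\beta)$-instance whose incidence graph is a forest, and a ranking with $\max_i s(i)<Q$. Then each full source can mark one of its links so that every link is marked at most $\alpha-1$ times. The mark of $i$ is determined by the types of its links and the numbers $s(p_j(i))$, $j\in L_i$.*

*Proof.* Lemma 1 holds with equality, so these numbers also determine $s(i)$. Let $i$ be full, and let $t$ be the largest index with $q_t\le s(i)$. Then $0\le t\le d-1$.

For $u\in\{t-\beta+1,\dots,t\}$, let $j(u)$ be the link of $i$ of type $u\bmod\beta$. These are all the links of $i$. If $s(p_{j(u)}(i))\ge q_u$ held for every such $u$, then

$$s(i)\ge1+q_t+\dots+q_{t-\beta+1}=q_{t+1},$$

contrary to the choice of $t$. So some such $u$ satisfies

$$s(p_{j(u)}(i))<q_u\le s(i). \tag{2}$$

Take the least one. It is nonnegative, because $q_u>0$. Source $i$ marks $j(u)$, and we call $u$ the *level* of the mark.

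Now fix a link $j$, and list its sources $i_1,i_2,\dots$ by increasing rank. Then $p_j(i_k)=i_{k-1}$ for $k\ge2$, and $s(i_1)<s(i_2)<\cdots$. So the intervals $\bigl(s(p_j(i_k)),\,s(i_k)\bigr]$ are pairwise disjoint. By (2), the marks on $j$ have distinct levels.

All these levels lie in $\{0,\dots,\beta(\alpha-1)-1\}$ and are congruent modulo $\beta$ to the type of $j$. There are only $\alpha-1$ such integers. □

We combine this with the following known result, stated in the LCA model of Section II.

**Lemma 7** (Brandt, Grunau and Rozhoň [12, Theorem 1.1 and Section 5]). *For every constant $\delta$ there is a constant $\Delta$ for which no randomized LCA with $o(\log m)$ probes per query solves the following problem with high probability. Given a tree on $\{1,\dots,m\}$ of maximum degree at most $\Delta$, orient its edges so that every vertex of degree at least $\delta$ has an outgoing edge.*

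*Proof of Theorem 3.* Suppose such a ranking LCA exists. We solve the problem of Lemma 7 with $\delta=\alpha\beta$. Let $T$ be the input tree.

*Step 1) Building an instance.* Call a vertex $v$ *active* if it has at least $\beta$ neighbors with larger IDs. An active vertex *selects* its edges to the $\beta$ smallest of these neighbors and gives them the types $0,\dots,\beta-1$.

For each vertex $w$ and type $k$, list the selected edges of type $k$ whose larger endpoint is $w$, in order of the other endpoint. Cut the list into consecutive groups of size $\alpha$, where the last group may be smaller.

The sources are the vertices of $T$. Each group is a link of type $k$, used by the smaller endpoints of its edges. Links are named by $(w,k,\text{group number})$, and unused names are empty links. This is a typed $(\alpha,\beta)$-instance in which every active vertex is a full source.

Map each source to itself and each link to its vertex $w$. This sends distinct edges of $G$ to distinct edges of $T$. A cycle of $G$ would therefore give a closed trail in $T$, so $G$ is a forest.

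*Step 2) Orienting the tree.* With high probability, the ranking LCA makes all query sets smaller than $Q$. Apply Lemma 6. If $v$ marks a link, orient the corresponding selected edge away from $v$. Orient every other edge from its larger endpoint to its smaller endpoint.

Let $v$ have degree at least $\alpha\beta$. If $v$ is active, its mark gives it an outgoing edge. Otherwise $v$ has at least $\beta(\alpha-1)+1$ edges to smaller neighbors. If one of them is not selected, it leaves $v$. If all are selected, then $\alpha$ of them have the same type, so some group at $v$ has exactly $\alpha$ edges. At most $\alpha-1$ of these correspond to marks, so one of them leaves $v$.

*Step 3) Counting probes.* To orient an edge, it suffices to find the mark of its smaller endpoint $v$. We explore $S(v)$, giving up if it reaches $Q$ sources. This requires the ranks of at most $(d+1)Q=O(1)$ sources, and it determines all the numbers $s(p_j(v))$. Each probe to $G$ can be answered with $O(\Delta^2)$ probes to $T$. The total is $o(\log m)$, contradicting Lemma 7. □

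### C. Contrasting FEWEST and random ranks

LOCO assumes that the online decision for a source is determined by its own data and the outputs of its earlier neighbors. Under this assumption, the replay on $S(i)$ agrees with a global run for any ranking [1, Claim 4]. So every competitive ratio that holds for adversarial order carries over to FEWEST, including the $O(\log n)$ ratio for throughput maximization in [1].

The ranks depend only on the zero pattern of the matrix. They can be computed once and reused when utilities or capacities change. Each query then takes $O(dQ)$ messages, with no logarithmic factor and no probability of failure. The bound $2^{d_i}$ also involves only the links of $i$, so congestion elsewhere does not weaken it.

Random ranks keep one advantage: they need no preprocessing. If the ranks of FEWEST are recomputed for every query, a query costs $d^{O(d^2)}\log^*m$ probes. This is the same order as in [6], and we claim no improvement in that setting.

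## IV. Case Study

To measure the cost of locality, we consider *linear* instances, in which two sources share at most one link. Forests are linear, so $Q$ is also the optimal local bound for this class. The next theorem gives the corresponding values for centralized and random rankings. It is proved in the Appendix.

**Theorem 8.** *Let $\alpha,\beta\ge2$.*

*(a) Some linear $(\alpha,\beta)$-instance has, under every ranking, a query set of size at least $1+\beta+\dots+\beta^{\alpha-1}$.*

*(b) For fixed $\beta$ and $\alpha\to\infty$, every linear $(\alpha,\beta)$-instance has a ranking with $\max_i s(i)\le\beta^{(1+o(1))\alpha}$.*

*(c) Let $D=(\alpha-1)(\beta-1)$. Under independent uniform ranks, the supremum of $\mathbb E\,s(i)$ over linear $(\alpha,\beta)$-instances and their sources is*

$$1+\frac{\beta}{\beta-1}\cdot\frac{e^D-1-D}{D}.$$

For fixed $\beta$, each of the three worst-case values has the form $\lambda^{(1+o(1))\alpha}$. The table lists $\lambda$.

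| Links per source | Best centralized ranking (maximum) | Best local ranking (maximum) | Random ranks (mean) |
|---|---|---|---|
| 2 | 2 | 2.618 | 2.718 |
| 3 | 3 | 6.222 | 7.389 |
| 4 | 4 | 13.805 | 20.086 |
| $\beta$ | $\beta$ | $\varphi_\beta^{\,\beta}$ | $e^{\beta-1}$ |

Every row is strictly increasing. Indeed, $\varphi_\beta^{\,\beta}=1+\varphi_\beta+\dots+\varphi_\beta^{\,\beta-1}>\beta$, and for $\beta\ge4$ we have $\varphi_\beta^{\,\beta}<2^\beta<e^{\beta-1}$. In particular, the locality assumption in Theorem 3 cannot be dropped.

For general matrices, however, even a centralized ranking cannot remove the $\sigma^2$ from the exponent in the query-set bound of [1].

**Theorem 9.** *As $\sigma\to\infty$, there are instances of sparsity at most $\sigma$ on which every ranking has a query set of size at least $3^{(1-o(1))\sigma^2/3}$.*

*Proof.* Let $p$ be the largest prime with $3(p+1)\le\sigma$, so that $p=(1-o(1))\sigma/3$. Take the instance of Theorem 8(a) with $\beta=3$ and $\alpha=3(p^2+p+1)$.

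Replace each link by its own copy of the projective plane of order $p$, whose points become the new links. Assign the sources of the old link to lines, at most three to a line. Each source uses the points of its line.

Every source now uses at most $3(p+1)$ links, and every link has at most $3(p+1)$ sources. Any two lines meet, so $H$ is unchanged, and so are the query sets under every ranking. One of them has size at least $3^{\alpha-1}\ge3^{3p^2}$. □

## V. Concluding Remarks

Among rankings computable with $o(\log m)$ probes, choosing the sources with the fewest ranked neighbors is exactly optimal in the worst case. Reversing a ranking exchanges $S(i)$ with the set of sources whose query sets contain $i$. So $Q$ is also the optimal local bound on the size of that set, which contains every source that a change in the data of $i$ can affect.

Three questions remain open. Can one local ranking keep both kinds of sets of size $2^{O(d)}$? Can ranks with query sets of size $2^{O(d)}$ be computed with $2^{O(d)}\log^*m$ probes? Finally, Theorems 2 and 9 place the centralized optimum for sparsity $\sigma$ between $3^{(1-o(1))\sigma^2/3}$ and $2^{\sigma^2}$. What is the right base?

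## Appendix

Call an instance *regular* if every source uses exactly $\beta$ links and every link has exactly $\alpha$ sources. For all $\alpha,\beta\ge2$ there are finite regular instances whose incidence graphs have arbitrarily large girth [18]. An instance of girth greater than 4 is linear.

### A. Proof of Theorem 8(a)

Let $R=(\beta^\alpha-1)/(\beta-1)$. Take a regular instance with $m$ sources, $n$ links and girth greater than $2R$. Suppose some ranking has $s(i)<R$ for all $i$. A cycle with all its sources in $S(i)$ would have length less than $2R$, so Lemma 1 holds with equality for every source.

Give each link a weight $z_j=1$, and process the sources by increasing rank. When $i$ is processed, set $z_j=1+(\beta-1)s(i)$ for all $j\in L_i$. Just before this step, each such link has weight $1+(\beta-1)s(p_j(i))$. The sum of these $\beta$ old weights is

$$\beta+(\beta-1)(s(i)-1)=1+(\beta-1)s(i).$$

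So each of the $\beta$ weights is replaced by their sum. By the inequality of arithmetic and geometric means, the product of all weights grows by a factor of at least $\beta^\beta$.

At the end, the product is at least $\beta^{\beta m}=\beta^{\alpha n}$. Some link therefore has weight at least $\beta^\alpha$, and its last source has $s(i)\ge R$. This is a contradiction. □

### B. Proof of Theorem 8(b)

We use the Pippenger–Spencer theorem [19] in the form given by Kahn [20]. For fixed $\beta$, a $\beta$-uniform hypergraph of maximum degree at most $\alpha$, in which any two vertices lie in $o(\alpha)$ common edges, has chromatic index at most $(1+o(1))\alpha$.

Add private links so that every source uses exactly $\beta$ links. This does not change $H$. Regard links as vertices and sources as edges. By linearity, two links lie in at most one common source. So $H$ has a proper coloring with $K\le(1+o(1))\alpha$ colors.

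Use the colors $0,\dots,K-1$ as ranks. By Lemma 1 and induction, a source of color $k$ has $s(i)\le1+\beta+\dots+\beta^k<\beta^K$. □

### C. Proof of Theorem 8(c)

We refine the path-counting argument of [3]. If $i'\in S(i)\setminus\{i\}$, take a shortest decreasing path $i=i_0,\dots,i_k=i'$ in $H$. Choose a link shared by each consecutive pair. Consecutive links differ, since otherwise the path could be shortened.

The number of such alternating sequences with $k$ steps and distinct sources is at most $\beta(\alpha-1)D^{k-1}$. Each has decreasing ranks with probability $1/(k+1)!$. Hence

$$\mathbb E\,s(i)\le1+\beta(\alpha-1)\sum_{k\ge1}\frac{D^{k-1}}{(k+1)!}=1+\frac{\beta}{\beta-1}\cdot\frac{e^D-1-D}{D}.$$

In a regular instance of girth greater than $4K$, the count is exact for every $k\le K$, and all these sequences end at different sources. So $\mathbb E\,s(i)$ is at least the same expression with the series cut off at $K$. Letting $K\to\infty$ completes the proof. □
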